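# Lower Bounds on the Iteration Complexity of Maximizing a Homogeneous Polynomial over the Unit Sphere by Nonconvex ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Li proposed a nonconvex ADMM that maximizes a form of even degree $d$ over the unit sphere of $\mathbb R^n$ at the cost of one leading eigenvector per step. It converges to the global maximizer if the semidefinite relaxation is tight with an eigenvalue gap $\beta$ and the penalty is less than $\beta$. We study how many steps this takes, for tensors of unit Frobenius norm and the default initial point.

For each fixed even $d\ge4$ and all large $n$, we exhibit a tensor with gap $\Omega(n^{-1/2})$ on which the first $\Omega(n^{d/2})$ iterates are orthogonal to the solution. This holds for every constant penalty; for penalties above the gap we assume that ties between diagonal blocks are resolved within one block. The worst-case number of steps is therefore $\Omega(\beta^{-d})$. Conversely, with penalty $\beta/2$, all but $O(\beta^{-2d-2})$ iterates are within distance one of the solution, in every dimension. For fixed $n\ge6$ and a suitable inverse-polynomial gap, the worst case is $2^d$ up to factors polynomial in $d$, although the relaxation then has polynomial size.

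## 1 Introduction

The maximum of a real form of degree $d$ on the unit sphere is the largest Z-eigenvalue of a symmetric tensor. Computing it is NP-hard for $d\geq3$ [8]. For even $d$, Jiang, Ma and Zhang [10] and Nie and Wang [13] relax the problem to a single semidefinite program (SDP), which is often tight in experiments. Their solvers need an eigenvalue decomposition at each step. Yang and Li [20] keep the rank-1 constraint and apply the alternating direction method of multipliers (ADMM) to the nonconvex problem, so that a step needs only a leading eigenvector. They prove global convergence when the SDP has a tight dual certificate with a simple leading eigenvalue and the penalty is small.

General results on nonconvex ADMM concern stationary points [11, 19]. The recent work [12] obtains an $O(\epsilon^{-2})$ stationarity bound for large penalties under subtransversality, with a constant that may depend on the trajectory. For convex ADMM, [4] gives lower bounds on residuals in terms of the initial distance to a solution. These results do not bound the time needed to find a global maximizer in terms of the input tensor.

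The size of sum of squares (SOS) certificates has mostly been studied through bit complexity. Suitable constraints can force doubly exponential coefficients [7, 14, 15]. On the sphere, Gram matrices can be bounded by integration [6]. Sharp lower bounds on the degree of certificates were obtained in [3, 21].

**Motivation.** The advantage claimed for the method of [20] is its efficiency, but its convergence theorem gives no iteration count. The proof suggests $O(\beta^{-2})$ steps, where $\beta$ is the eigenvalue gap of the certificate. However, the constant in this estimate contains the Frobenius norm of the certificate, which is not part of the input. We ask how large this norm must be, whether the algorithm really pays for it, and whether another penalty avoids the cost.

**Contribution of this work.** We consider tensors of even order and unit norm, the default initial point, constant penalties and exact arithmetic. For penalties above the gap, the lower bounds use the tie-breaking rule in Assumption 2.1.

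1. For fixed $d\geq4$, the method can need $\Omega(\beta^{-d})$ steps, whatever the penalty (Theorem 3.1). In our example this is a constant fraction of the size of the SDP matrix.
2. For fixed $n\geq6$ and large $d$, it can need $2^d/\mathrm{poly}(d)$ steps although $\beta\ge1/\mathrm{poly}(d)$ (Theorem 3.2).
3. An upper bound (Theorem 4.1) matches the second result up to polynomial factors. It also gives the dimension-free count $O(\beta^{-2d-2})$ for fixed $d$. The worst-case exponent of $1/\beta$ thus grows linearly with $d$; we do not determine its exact value.

The lower bounds share one mechanism. We add to $z^d$ a form in other variables whose maximum is slightly below one, but which has no small certificate of that fact. The algorithm ignores $z$ until it has built such a certificate. Small penalties build it slowly, and a two-variable summand traps every run with a large penalty.

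Sect. 2 describes the algorithm. Sect. 3 proves the lower bounds and Sect. 4 the upper bound. Sect. 5 lists the remaining questions.

### 1.1 Notation and tensor operations

Throughout, $d=2m\ge4$ and $n\geq2$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\mathbb S^{n^d}$ the space of symmetric tensors. Integrals are taken with respect to the uniform probability measure on the unit sphere.

**Forms and matrices.** Let $H\subset\mathbb R^{n^m}$ be the span of the vectors $\mathbf w^{\otimes m}$. We identify $q\in H$ with the form $q(\mathbf w)=\langle q,\mathbf w^{\otimes m}\rangle$. The scaled monomials $\sqrt{m!/\alpha!}\,\mathbf w^\alpha$ are an orthonormal basis of $H$. The same rule, with $d$ in place of $m$, gives the norm of the tensor of a form of degree $d$.

A symmetric matrix $\Lambda$ on $H$ *represents* the form $(\mathbf w^{\otimes m})^\top\Lambda\mathbf w^{\otimes m}$. Thus $I$ represents $\|\mathbf w\|^d$, and a form is SOS iff it has a positive semidefinite representing matrix. A symmetric matrix on $\mathbb R^{n^m}$ represents the same form as its compression to $H$.

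**Symmetrization.** We identify a symmetric tensor with its square matricization. Let $\mathsf P$ be the orthogonal projection of the symmetric matrices on $H$ onto $\mathbb S^{n^d}$, and let $\mathsf Q=\mathrm{id}-\mathsf P$. Then $\mathsf P\Lambda$ is the tensor of the form represented by $\Lambda$. Since $\mathsf P-\mathsf Q$ is an isometry, unit vectors $q,r\in H$ satisfy
$$\langle\mathsf P(qq^\top),rr^\top\rangle=\tfrac12\langle q,r\rangle^2+\tfrac12\langle(\mathsf P-\mathsf Q)(qq^\top),rr^\top\rangle\ge-\tfrac12. \tag{1.1}$$

**Harmonic forms.** Every $q\in H$ splits as $h+\|\mathbf w\|^2r$ with $h$ harmonic. The two summands are orthogonal both in $H$ and in $L^2$ of the sphere [1, Ch. 5]. Moreover,
$$\int q^2\ge\mu_n\|q\|^2,\qquad \mu_n:=\frac{m!}{n(n+2)\cdots(n+d-2)}, \tag{1.2}$$
with equality for harmonic $q$. Indeed, for a standard Gaussian vector $\mathbf g$ we have $\mathbb E\,q(\mathbf g)^2=(m!/\mu_n)\int q^2$. The top Hermite component of $q(\mathbf g)$ has second moment $m!\|q\|^2$, and it equals $q(\mathbf g)$ when $q$ is harmonic.

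**Proposition 1.1.** *If a binary form $g(t,r)$ is nonnegative and even in $r$, then $g(t,\|\mathbf u\|)$ is SOS in $(t,\mathbf u)$.*

*Proof.* Nonnegative binary forms are SOS, so $g=\sum_i\big(a_i(t,r^2)+r\,b_i(t,r^2)\big)^2$. Averaging over $r\mapsto-r$ gives $g=\sum_i(a_i^2+r^2b_i^2)$. Substitute $r^2=\|\mathbf u\|^2$. ∎

## 2 Problem Formulation

Let $f$ be the form of $\mathcal A\in\mathbb S^{n^d}$, and let $\sigma$ be its maximum on the unit sphere. The method of [20], with penalty $\tau>0$ and its default initial point $\Lambda^0=\mathcal A$, $Y^0=0$, is
$$
\begin{aligned}
X^{k+1}&=qq^\top,\quad q\text{ a unit leading eigenvector of }M^k:=\Lambda^k+\tau Y^k,\\
Y^{k+1}&=\mathsf PX^{k+1},\qquad \Lambda^{k+1}=\Lambda^k-\tau\mathsf QX^{k+1}.
\end{aligned}\tag{2.1}
$$
Since $\mathsf P\Lambda^k=\mathcal A$ for all $k$, it is equivalent to
$$M^0=\mathcal A,\qquad M^{k+1}=\mathcal A+\mathsf QM^k+\tau(\mathsf P-\mathsf Q)X^{k+1}. \tag{2.2}$$
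Multiplying $\mathcal A$ and $\tau$ by the same positive number does not change $X^k$.

We run (2.1) on $H$, while [20] writes it on $\mathbb R^{n^m}$. The two versions agree when $\sigma>0$, as in all our examples. In that case $\lambda_{\max}(M^k)\ge\sigma>0$ and $M^k$ vanishes on $H^\perp$.

We say that $\mathcal A$ has *gap at least* $\beta>0$ if there are a unit vector $\mathbf x$ and a matrix $\Lambda$ representing $f$ such that
$$f(\mathbf x)=\sigma,\qquad\Lambda\preceq\sigma I-\beta J,\qquad\text{where } X^*:=\mathbf x^{\otimes m}(\mathbf x^{\otimes m})^\top,\quad J:=I-X^*. \tag{2.3}$$
Then the SDP relaxation is tight and $\pm\mathbf x$ are the only maximizers. This is the hypothesis under which [20, Theorem 3.3] proves $X^k\to X^*$ for $\tau<\beta$.

**Assumption 2.1.** If $M^k$ is block diagonal in the monomial basis, the eigenvector in (2.1) is taken within one of its irreducible blocks.

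This is no restriction at steps where the leading eigenvalue is simple. Fix any such rule, and define the worst-case count
$$T(n,d,\beta):=\sup_{\mathcal A}\ \inf_{\tau>0}\ \#\{k\ge1:\|X^k-X^*\|>1\}.$$
The supremum is over $\mathcal A\in\mathbb S^{n^d}$ with $\|\mathcal A\|=1$ and gap at least $\beta$. Note that the penalty may be tuned to each tensor.

The next lemma is a variant of the main estimate in [20].

**Lemma 2.1.** *Let $\Lambda$ represent $f$ and let $Z\in\mathbb S^{n^d}$. Put $\Delta_k=M^k-\Lambda-\tau Z$ and $D=X^{k+1}-Z$. Then*
$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-2\tau\langle\Delta_k,D\rangle+\tau^2\|D\|^2+\tau^2\|\mathsf PD\|^2. \tag{2.4}$$
*If (2.3) holds, $Z=X^*$, and $g_k$ is the difference between the two largest eigenvalues of $M^k$, then*
$$2\langle\Delta_k,D\rangle\ge(g_k+\beta+\tau)\|D\|^2. \tag{2.5}$$

*Proof.* By (2.2), $\Delta_{k+1}=\mathsf Q(\Delta_k-\tau D)+\tau\mathsf PD$. Hence
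$$\|\Delta_{k+1}\|^2=\|\Delta_k\|^2-2\tau\langle\Delta_k,D\rangle+\tau^2\|D\|^2+\big(2\tau\langle\mathsf P\Delta_k,\mathsf PD\rangle-\|\mathsf P\Delta_k\|^2\big).$$
The last bracket is at most $\tau^2\|\mathsf PD\|^2$, which gives (2.4).

If $q$ is a unit leading eigenvector of a matrix $M$ with eigenvalue gap $g$, then every unit $r$ satisfies
$$\langle M,qq^\top-rr^\top\rangle\ge g(1-\langle q,r\rangle^2)=\tfrac g2\|qq^\top-rr^\top\|^2 .$$
Apply this to $M^k$ and to $\Lambda+\tau X^*$, and add, to obtain (2.5). ∎

For $Z=X^*$ we have $\Delta_0=-\mathsf Q\Lambda-\tau X^*$. Summing (2.4) and using (2.5), we get for $\tau<\beta$
$$\sum_{k\ge1}\|X^k-X^*\|^2\le\frac{\|\Lambda\|^2+\tau^2}{\tau(\beta-\tau)}. \tag{2.6}$$

## 3 Large Certificates and Lower Bounds

**Theorem 3.1 (Fixed order).** *Let $d\ge4$ be even. For all sufficiently large $n$ there is $\mathcal A\in\mathbb S^{n^d}$ with $\|\mathcal A\|=1$ and gap at least $d^{-d/2}/(4000\sqrt n)$ such that, for every $\tau>0$ and under Assumption 2.1,*
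$$\langle X^k,X^*\rangle=0\qquad\text{for all }1\le k\le\frac1{100}\binom{n-4}{d/2}.$$

**Theorem 3.2 (Fixed dimension).** *Let $n\ge6$. For all sufficiently large even $d$ there is $\mathcal A\in\mathbb S^{n^d}$ with $\|\mathcal A\|=1$ and gap at least $d^{-71}$ such that, for every $\tau>0$ and under Assumption 2.1,*
$$\langle X^k,X^*\rangle=0\qquad\text{for all }1\le k\le2^dd^{-290}.$$

We make three remarks before the proofs.

1. Assumption 2.1 is not used for penalties below the gap, which is the range of the global convergence theorem of [20].
2. A dense implementation updates a matrix of size $N=\dim H$ at each step. Theorem 3.1 forces $\Omega(N)$ steps, hence $\Omega(N^3)$ operations. This is the order of the standard eigenvalue decomposition that the method was designed to avoid.
3. For $n=6$, the form in Theorem 3.2 has $O(d^5)$ coefficients and the SDP matrix has size $O(d^5)$. We have not optimized the exponents $71$ and $290$.

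### 3.1 From large certificates to slow runs

For a form $B$ of degree $d$, define
$$R(B):=\min\{\|\Lambda\|:\ \Lambda\text{ represents }B,\ \Lambda\preceq I\}.$$
This is the size of the smallest certificate that $B\le1$ on the sphere. We will also use the binary form
$$C(y,v):=0.999\,y^d+0.05\,d\,y^{d-2}v^2 .$$

**Proposition 3.1.** *Let $B(\mathbf w)$ be a form of degree $d$ and let $0<b\le10^{-3}$. Suppose that*

1. *$(1-b)\|\mathbf w\|^d-B$ is SOS;*
2. *$B$ is represented by a matrix $\Lambda_B\preceq4I$ with $R(B)\ge4\|\Lambda_B\|+12$.*

*Let $\mathcal A$ be the tensor of*
$$f(z,y,v,\mathbf w)=z^d+C(y,v)+B(\mathbf w).$$
*Then $\|\mathcal A\|\le\|\Lambda_B\|+2$, and $\mathcal A$ has gap at least $b$, with $\mathbf x$ on the $z$-axis. If $\tau<2$, then $\langle X^k,X^*\rangle=0$ for $1\le k\le R(B)^2/96$. If $\tau\ge2$ and Assumption 2.1 holds, then $\langle X^k,X^*\rangle=0$ for all $k\geq1$.*

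The role of $C$ is explained by the following lemma. Let $e_j=\binom mj^{1/2}y^{m-j}v^j$, $0\le j\le m$, be the orthonormal basis of binary forms. Then $C$ is represented by
$$\Lambda_C=0.999\,e_0e_0^\top+0.1\,e_1e_1^\top .$$

**Lemma 3.1.** *The tensor $\mathcal C$ of $C$ satisfies $1<\lambda_{\max}(\mathcal C)<1.1$. If (2.1) is run on $\mathcal C$ with $\tau\ge2$, then $\lambda_{\max}(M^k)\ge0.999+0.9\tau$ for all $k\ge1$.*

*Proof.* Symmetrizing $\Lambda_C$ gives
$$\mathcal C=0.999\,e_0e_0^\top+\frac{0.1\,m}{2m-1}e_1e_1^\top+\eta\,(e_0e_2^\top+e_2e_0^\top),\qquad\eta^2=\frac{m(m-1)}{200(2m-1)^2}\in\Big[\frac1{900},\frac1{800}\Big].$$
The leading eigenvalue solves $\lambda(\lambda-0.999)=\eta^2$, so it lies in $(1,1.1)$. Its eigenvector is proportional to $\lambda e_0+\eta e_2$. With $E=e_0e_0^\top$, this gives $\|X^1-E\|\le\sqrt2\,\eta\le0.05$.

The matrix $\Lambda_C$ satisfies (2.3) for $C$, with $X^*=E$ and $\beta=0.899$. Put $\Delta_k=M^k-\Lambda_C-\tau E$. We show by induction on $k\geq1$ that $\|\Delta_k\|\le0.1\tau$ and that $M^k$ commutes with the reflection $v\mapsto-v$. The lemma then follows from Weyl's inequality.

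For $k=1$, the eigenvector just found is even in $v$, and
$$\|\Delta_1\|=\|-\mathsf Q\Lambda_C+\tau(\mathsf P-\mathsf Q)(X^1-E)\|\le0.1+0.05\tau\le0.1\tau .$$

Assume the claim for $k$. Weyl's inequality gives $g_k\ge0.8\tau$. By (2.5), $D=X^{k+1}-E$ satisfies $0.9\tau\|D\|^2\le0.1\tau\|D\|$, so $\|D\|\le1/9$. The leading eigenvalue of $M^k$ is simple, so its eigenvector is even or odd in $v$. It is not orthogonal to $e_0$, hence it is even. In particular, $M^{k+1}$ commutes with the reflection.

Write this eigenvector as $\cos\phi\,e_0+\sin\phi\,r$, where $r=\sum_{j\ge2}r_je_j$ is a unit vector. Then $\|D\|=\sqrt2|\sin\phi|$ and
$$D=\sin\phi\cos\phi\,(e_0r^\top+re_0^\top)+\sin^2\phi\,(rr^\top-E).$$
Since $\binom mj/\binom dj\le2^{-j}$,
$$\|\mathsf P(e_0r^\top+re_0^\top)\|^2=\sum_{j\ge2}4r_j^2\binom mj\Big/\binom dj\le1 .$$
Therefore $\|\mathsf PD\|\le\|D\|(1+\|D\|)/\sqrt2$, and so $\|\mathsf PD\|^2\le0.8\|D\|^2$. Now (2.4) and (2.5) give
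$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\tau g_k\|D\|^2+\tau^2\|\mathsf PD\|^2\le\|\Delta_k\|^2 . \qquad ∎$$

*Proof of Proposition 3.1.* Split $H$ into four orthogonal blocks: the line of $z^m$, the forms $H_C$ in $(y,v)$, the forms $H_B$ in $\mathbf w$, and the span of the remaining monomials. The matrix $\mathcal A$ is block diagonal, with blocks $1$, $\mathcal C$, the tensor of $B$, and $0$.

By condition 1, $B$ has a representing matrix $\Lambda_B'\preceq(1-b)I$. Then $X^*+\Lambda_C+\Lambda_B'\preceq I-bJ$, which proves the claim on the gap. The matrix $\bar\Lambda:=X^*+\Lambda_C+\Lambda_B$ also represents $f$, so $\|\mathcal A\|\le\|\bar\Lambda\|\le\|\Lambda_B\|+2$.

We will use that if a matrix is supported on the forms in some subset of the variables, then so is its image under $\mathsf P$.

*The case $\tau<2$.* Apply (2.4) with $\Lambda=\bar\Lambda$ and $Z=0$. We have $\langle M^k,X^{k+1}\rangle=\lambda_{\max}(M^k)\ge0$ and $\langle\bar\Lambda,X^{k+1}\rangle\le4$. Thus $\|\Delta_k\|^2$ grows by at most $8\tau+2\tau^2\le24$ per step. As $\Delta_0=-\mathsf Q\bar\Lambda$,
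$$\|M^k\|\le2\|\bar\Lambda\|+\sqrt{24k}. \tag{3.1}$$

Let $H'$ be the space of forms not involving $z$. Suppose that $X^1,\dots,X^k$ are supported on $H'$. Then $M^k-X^*$ is supported on $H'$. If moreover $\lambda_{\max}(M^k)>1$, every leading eigenvector lies in $H'$, and so $X^{k+1}$ is supported on $H'$ too.

It therefore suffices to bound the first $k$ with $M^k\preceq I$, if there is one. By Lemma 3.1, $k\ge1$. The matrix $M^k-\tau X^k\preceq I$ represents $f$, so its compression to $H_B$ represents $B$. By (3.1) and condition 2,
$$R(B)\le\|M^k\|+2\le2\|\Lambda_B\|+6+\sqrt{24k}\le\tfrac12R(B)+\sqrt{24k}.$$
Hence $k\ge R(B)^2/96$.

*The case $\tau\ge2$.* As long as the eigenvectors are taken in $H_B$, the matrix $M^k$ stays block diagonal and its $H_C$-block stays equal to $\mathcal C$. Since $\lambda_{\max}(\mathcal C)>1$, the next eigenvector lies in $H_B$ or in $H_C$, by Assumption 2.1. If it always lies in $H_B$, we are done.

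Otherwise, let $k_0$ be the first index at which the eigenvector of $M^{k_0}$ is taken in $H_C$. Then $M^{k_0}\preceq1.1I$. By (1.1),
$$\Lambda^{k_0}=M^{k_0}-\tau Y^{k_0}\preceq(1.1+\tau/2)I .$$
While the eigenvectors remain in $H_C$, the $H_C$-block of $M^k$ follows the run of Lemma 3.1. For $k>k_0$ the other blocks equal those of $\Lambda^{k_0}$. Since $0.999+0.9\tau>1.1+\tau/2$, induction shows that all later eigenvectors lie in $H_C$. ∎

### 3.2 Fixed order

The form used here has a whole sphere of maximizers. This forces a certificate to be close to the identity on a large subspace.

*Proof of Theorem 3.1.* Put $s=n-4$ and $b=10^{-3}d^{-m}$. For $\mathbf w=(t,\mathbf u)\in\mathbb R\times\mathbb R^s$, let
$$B(t,\mathbf u)=\kappa\,m\,t^{d-2}\|\mathbf u\|^2,\qquad\kappa=(1-b)(1-1/m)^{1-m}<3 .$$
Its maximum on the sphere is $1-b$, attained where $\|\mathbf u\|^2=1/m$. Condition 1 of Proposition 3.1 follows from Proposition 1.1. The forms $a_i=\sqrt m\,t^{m-1}u_i$ are orthonormal, and $\Lambda_B=\kappa\sum_ia_ia_i^\top$ represents $B$. Thus $\Lambda_B\preceq3I$ and $\|\Lambda_B\|\le3\sqrt s$.

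To bound $R(B)$, let $\Pi$ be the projection onto the span of the squarefree monomials of degree $m$ in $\mathbf u$. Its rank is $N_0=\binom sm$, and $N_0\ge(s/2)^m/m!$ for $s\ge2m$. Consider the random maximizer
$$\mathbf w=\big(\sqrt{1-1/m},\ \boldsymbol\xi/\sqrt{ms}\big),\qquad\boldsymbol\xi\text{ uniform on }\{\pm1\}^s .$$
For a form $q$ of degree $m$, only these squarefree monomials contribute to the Fourier–Walsh coefficients of $q(\mathbf w)$ of degree $m$. Parseval's identity gives
$$\mathbb E\,q(\mathbf w)^2\ge m!\,(ms)^{-m}\|\Pi q\|^2 .$$

Let $\Lambda\preceq I$ represent $B$, and write $I-\Lambda=\sum_iq_iq_i^\top$. Then $\sum_iq_i(\mathbf w)^2=b$ at every maximizer. Hence
$$\operatorname{tr}\big(\Pi(I-\Lambda)\big)\le b\,(ms)^m/m!\le b\,d^mN_0=10^{-3}N_0 .$$
It follows that $\|\Lambda\|\ge\operatorname{tr}(\Pi\Lambda)/\sqrt{N_0}\ge0.999\sqrt{N_0}$, and so $R(B)\ge0.999\sqrt{N_0}$.

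Since $m\ge2$, condition 2 holds for large $s$, and $R(B)^2/96\ge N_0/100$. Apply Proposition 3.1 and divide the resulting tensor by its norm, which is at most $3\sqrt s+2\le4\sqrt n$. ∎

**Remark 3.1.** The tensor of $B$ has squared norm $\kappa^2ms/(2m-1)\ge s$. After normalization, every penalty $\tau\ge2/\sqrt{n-4}$ therefore falls in the second case of Proposition 3.1. For large $n$, the default penalty $\tau=0.1$ of [20] never reaches the maximizer of this tensor.

### 3.3 Fixed dimension

We now seek a ternary form whose certificates must use harmonics of the top degree $m$. By (1.2), such harmonics are exponentially larger in Frobenius norm than on the sphere.

The Motzkin form
$$\mathrm{Mo}(\boldsymbol\xi)=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$$
is nonnegative but not SOS [16]. It satisfies the well-known identity
$$
\begin{aligned}
\|\boldsymbol\xi\|^2\,\mathrm{Mo}={}&\xi_2^2\xi_3^2(\xi_1^2-\xi_3^2)^2+\xi_1^2\xi_3^2(\xi_2^2-\xi_3^2)^2+(\xi_1^2\xi_2^2-\xi_3^4)^2\\
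&+\tfrac14\xi_1^2\xi_2^2(\xi_1^2-\xi_2^2)^2+\tfrac34\xi_1^2\xi_2^2(\xi_1^2+\xi_2^2-2\xi_3^2)^2 .
\end{aligned}\tag{3.2}
$$
Put $\delta=m^{-5}$ and
$$p(\mathbf w)=\mathrm{Mo}(w_1,w_2,\delta w_3),\qquad\rho(\mathbf w)=w_1^2+w_2^2+\delta^2w_3^2 .$$
On the unit sphere of $\mathbb R^3$ we have $0\le p\le\rho^3\le1$.

Let $\Sigma_j$ be the closed convex cone of functions on this sphere that are sums of squares of forms of degree $j$. Then $\Sigma_j\subset\Sigma_{j+1}$ and $\Sigma_i\Sigma_j\subset\Sigma_{i+j}$. We have
$$1-\rho\in\Sigma_1,\qquad\rho p\in\Sigma_4,\qquad p+3\rho\in\Sigma_3. \tag{3.3}$$
The first holds because $1-\rho=(1-\delta^2)w_3^2$, and the second follows from (3.2). For the third, note that both $p+3\delta^2w_1^2w_2^2w_3^2$ and
$$\rho-\delta^2w_1^2w_2^2w_3^2=w_1^2+w_2^2+\delta^2w_3^2\big(\|\mathbf w\|^4-w_1^2w_2^2\big)$$
lie in $\Sigma_3$.

For $j\ge3$, define $\gamma_j=\min\{\gamma:p+\gamma\in\Sigma_j\}$. This sequence is nonincreasing. It lies in $[0,3]$, by (3.3) and because $p$ has zeros.

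**Lemma 3.2.** *For all sufficiently large $m$,*
$$m^{-35}<\gamma_m\le\frac3{m-2},\qquad\gamma_{m-1}\ge\gamma_m+\frac{\gamma_m^2}3 .$$

The first inequality is a crude degree bound, obtained by the rescaling of Reznick [17] and a derivative estimate as in Stengle [18]. Sharp bounds of this kind are proved in [3, 21]. What we need in addition is the separation between consecutive degrees.

*Proof.* Suppose that $\gamma_m\le\delta^7=m^{-35}$ for infinitely many $m$. Write $p+\gamma_m=\|\mathbf q\|^2$ on the sphere, where $\mathbf q$ is a vector of forms of degree $m$. Then $\|\mathbf q\|\le2$ on the sphere.

By Banach's theorem [2], a form and its symmetric multilinear form have the same maximum modulus on unit vectors. Apply this to each unit linear combination of the entries of $\mathbf q$. It shows that the part of degree $j$ in $\mathbf h$ of $\mathbf q(h_1,h_2,1)$ has norm at most $2\binom mj\|\mathbf h\|^j$. When $m\|\mathbf h\|\le1$, the parts of degree at least four therefore have total norm at most $(m\|\mathbf h\|)^4$.

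Fix $\boldsymbol\xi\in\mathbb R^2$ and take $\mathbf h=\delta\boldsymbol\xi$. Then $\delta^{-3}\mathbf q(\delta\boldsymbol\xi,1)$ differs from its cubic Taylor polynomial by at most $\|\boldsymbol\xi\|^4/m$ for large $m$. On the other hand,
$$\delta^{-6}\|\mathbf q(\delta\boldsymbol\xi,1)\|^2=\mathrm{Mo}(\boldsymbol\xi,1)(1+\delta^2\|\boldsymbol\xi\|^2)^{m-3}+\delta^{-6}\gamma_m(1+\delta^2\|\boldsymbol\xi\|^2)^m\to\mathrm{Mo}(\boldsymbol\xi,1).$$
So $\mathrm{Mo}(\boldsymbol\xi,1)$ is a pointwise limit of sums of squares of cubics. These form a closed cone in a finite-dimensional space, which is a contradiction. Hence $\gamma_m>m^{-35}$ for large $m$.

Now let $4\le j\le m$ and $\gamma=\gamma_{j-1}>0$. By (3.3),
$$p+\gamma(1-\rho)=(1-\rho)(p+\gamma)+\rho p\in\Sigma_j ,$$
and consequently
$$(3+\gamma)p+3\gamma=3\big(p+\gamma(1-\rho)\big)+\gamma(p+3\rho)\in\Sigma_j .$$
This says that $1/\gamma_j\ge1/\gamma_{j-1}+1/3$. Summing over $j$ gives $\gamma_m\le3/(m-2)$. Taking $j=m$ gives $\gamma_{m-1}-\gamma_m\ge\gamma_{m-1}\gamma_m/3\ge\gamma_m^2/3$. ∎

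*Proof of Theorem 3.2.* Let $m$ be large and put $b=\gamma_m^2/6$. By Lemma 3.2, $10d^{-70}\le b\le10^{-3}$. Define
$$B(\mathbf w)=(1-b-\gamma_m)\|\mathbf w\|^d-p(\mathbf w)\|\mathbf w\|^{d-6}.$$
Condition 1 of Proposition 3.1 holds by the definition of $\gamma_m$.

The form $p$ is represented on $\mathbb R^{3^3}$ by a diagonal matrix with entries in $[-3,3]$. Taking the Kronecker product with the identity and compressing, we obtain a matrix $\Lambda_B$ that represents $B$ and has spectral norm at most $4$. Its size is $N=\binom{m+2}2\le d^2$, so $\|\Lambda_B\|\le4d$.

To bound $R(B)$, let $\Lambda\preceq I$ represent $B$, and write $G=I-\Lambda=\sum_iq_iq_i^\top$. On the sphere,
$$\sum_iq_i^2=p+\gamma_m+b\le2 .$$
Split $q_i=h_i+\|\mathbf w\|^2r_i$ with $h_i$ harmonic, and put $\nu^2=\sum_i\int h_i^2$. On the sphere, define
$$\omega:=p+\gamma_m+b-\sum_ir_i^2=\sum_ih_i(q_i+r_i).$$
The first expression shows that $\omega$ is the restriction of a form of degree $d-4$. Since $\int r_i^2\le\int q_i^2$, the second expression and the Cauchy–Schwarz inequality give $\int|\omega|\le2\sqrt2\,\nu$.

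Let $K(\mathbf a,\mathbf w)$ be the reproducing kernel, in $L^2$ of the sphere, of the forms of degree $d-4$. It is an even polynomial in $\langle\mathbf a,\mathbf w\rangle$ of degree at most $d-4$. Moreover,
$$|K(\mathbf a,\mathbf w)|\le K(\mathbf a,\mathbf a)=\binom{d-2}2\le d^2 .$$
Apply Proposition 1.1 with $t=\langle\mathbf a,\mathbf w\rangle$ and with $\mathbf u$ the component of $\mathbf w$ orthogonal to $\mathbf a$. This gives $d^2\pm K(\mathbf a,\cdot)\in\Sigma_{m-2}$. Therefore
$$\omega+d^2\!\int|\omega|=\int|\omega(\mathbf a)|\big(d^2+\operatorname{sgn}\omega(\mathbf a)\,K(\mathbf a,\cdot)\big)\,d\mathbf a\ \in\ \Sigma_{m-2}.$$
Adding $\sum_ir_i^2\in\Sigma_{m-2}$ and using Lemma 3.2, we find
$$\gamma_m+b+d^2\!\int|\omega|\ \ge\ \gamma_{m-2}\ \ge\ \gamma_{m-1}\ \ge\ \gamma_m+2b .$$
Hence $\nu^2\ge b^2/(8d^4)$.

By the equality case of (1.2) and $\mu_3\le2^{-m}$,
$$\operatorname{tr}G=\sum_i\|q_i\|^2\ge\sum_i\|h_i\|^2\ge2^m\nu^2 .$$
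As $\|\Lambda\|\ge\operatorname{tr}G/\sqrt N-\sqrt N$, we conclude for large $d$ that
$$R(B)\ge\frac{2^mb^2}{8d^5}-d\ge10\cdot2^md^{-145}.$$

Thus condition 2 holds and $R(B)^2/96\ge2^dd^{-290}$. Apply Proposition 3.1 and divide the resulting tensor by its norm, which is at most $4d+2$. The gap becomes at least $d^{-71}$. This settles $n=6$.

For $n>6$, regard $B$ as a form in $n-3$ variables. Extending matrices by zero preserves condition 1 and the bounds on $\Lambda_B$, and compression shows that $R(B)$ does not decrease. ∎

## 4 Small Certificates and an Upper Bound

**Theorem 4.1.** *Let $d\geq4$ be even, and let $\mathcal A\in\mathbb S^{n^d}$ have norm one and gap at least $\beta$. For $0<\tau\le\beta/2$, every run of (2.1) satisfies*
$$\sum_{k\ge1}\|X^k-X^*\|^2\le\frac{36}{\tau\beta}\Big(\Gamma+\frac{3d^4}\beta\Big)^2,\qquad\Gamma:=\min\Big\{\Big(\frac{5d^2}\beta\Big)^d,\ 2^{d/2}d^{n/2}\Big\}.$$

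Together with Sect. 3, this describes the worst case in both regimes.

**Corollary 4.1.**

1. *For each even $d\ge4$ there are $c_d,c_d'>0$ such that, for all sufficiently small $\beta$,*
$$c_d\,\beta^{-d}\le\sup_nT(n,d,\beta)\le c_d'\,\beta^{-2d-2}.$$
2. *For each $n\ge6$ and all sufficiently large even $d$,*
$$\lfloor2^dd^{-290}\rfloor\le T(n,d,d^{-71})\le2^dd^{\,n+143}.$$

*Proof.* The upper bounds follow from Theorem 4.1 with $\tau=\beta/2$. An iterate orthogonal to $X^*$ is at distance $\sqrt2$ from it. The lower bounds therefore follow from Theorem 3.1 with $n=\lfloor d^{-d}(4000\beta)^{-2}\rfloor$ and from Theorem 3.2. ∎

By (2.6), it suffices to find a small certificate that keeps most of the gap. We truncate the multilinear singular value decomposition [5] and bound the retained part by integration, as in [6]. The next lemma handles the discarded part. It uses the partial transposition familiar from SOS bounds for tensors [9].

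Write $\mathcal T_{(1)}$ for the $n\times n^{d-1}$ unfolding of a tensor $\mathcal T$ that need not be symmetric.

**Lemma 4.1.** *Let $\|\mathcal T\|\le1$, $\theta>0$, and let $\mathbf x$ be a unit vector. Suppose that $\mathcal T_{(1)}\mathcal T_{(1)}^\top\preceq\theta^2(I-\mathbf x\mathbf x^\top)$ and that contracting the last mode of $\mathcal T$ with $\mathbf x$ gives zero. Then the form $\langle\mathcal T,\mathbf w^{\otimes d}\rangle$ is represented by a matrix $\Lambda_{\mathcal T}\preceq\theta J$ with $\|\Lambda_{\mathcal T}\|\le1+1/\theta$.*

*Proof.* We work on $\mathbb R^{n^m}$ and compress to $H$ at the end. Let $F$ be the square matricization of $\mathcal T$. The hypotheses give $F=JF=FJ$. Expanding $(F-\theta J)(F-\theta J)^\top\succeq0$ yields
$$\tfrac12(F+F^\top)-\tfrac1{2\theta}FF^\top\preceq\tfrac\theta2J. \tag{4.1}$$

Let $U$ be obtained from $FF^\top$ by exchanging the first row index with the first column index. It is symmetric, it represents the same form as $FF^\top$, and $\|U\|=\|FF^\top\|\le1$. View the columns $\Psi_a$ of $F$ and a test vector $\Xi$ as $n\times n^{m-1}$ matrices. Then
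$$\langle\Xi,U\Xi\rangle=\sum_a\operatorname{tr}\big((\Psi_a^\top\Xi)^2\big)\le\sum_a\|\Psi_a^\top\Xi\|^2=\operatorname{tr}\big(\Xi^\top\mathcal T_{(1)}\mathcal T_{(1)}^\top\Xi\big).$$
Hence $U\preceq\theta^2(I-\mathbf x\mathbf x^\top)\otimes I\preceq\theta^2J$. By (4.1), the matrix
$$\Lambda_{\mathcal T}=\tfrac12(F+F^\top)+\tfrac1{2\theta}(U-FF^\top)$$
has the required properties. ∎

*Proof of Theorem 4.1.* Let $\Lambda$ and $\mathbf x$ satisfy (2.3). Since $|f|\le1$ on the sphere and $f\le\sigma-\beta$ at unit vectors orthogonal to $\mathbf x$, we have $\beta\le2$. Put $\theta=\beta/(4d^2)$.

Let $V$ be spanned by $\mathbf x$ and the left singular vectors of $\mathcal A_{(1)}$ whose singular values exceed $\theta$. Let $\Pi$ be the projection onto $V$, and let $\Pi^\perp=I-\Pi$. Then
$$s:=\dim V\le\min\{n,\,25d^4/\beta^2\},\qquad\Pi^\perp\mathcal A_{(1)}\mathcal A_{(1)}^\top\Pi^\perp\preceq\theta^2\Pi^\perp. \tag{4.2}$$

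*The retained part.* Let $I_V$ be the restriction of $\Pi^{\otimes m}$ to $H$. The matrix $\Lambda_V=I_V\Lambda I_V$ represents $f(\Pi\mathbf w)$, and by (2.3),
$$\Lambda_V\preceq\sigma I-\beta J-(\sigma-\beta)(I-I_V).$$
If $V\ne\mathbb R^n$, a unit vector $\mathbf w\perp V$ satisfies $-\theta\le f(\mathbf w)\le\sigma-\beta$. Also $0\preceq I-I_V\preceq J$. In every case, therefore,
$$\Lambda_V\preceq\sigma I-(\beta-\theta)J .$$

The positive semidefinite matrices $\sigma I_V-\Lambda_V$ and $I_V$ represent $\sigma-f\le2$ and $1$ on the unit sphere of $V$. By (1.2), their traces are at most $2/\mu_s$ and $1/\mu_s$. Hence $\|\Lambda_V\|\le3/\mu_s$.

Now $1/\mu_s=\prod_{j=1}^m(s+2j-2)/j$. This product is at most $\max\{s,2\}^m$. It is also at most $2^m\binom{m+\ell}{\ell}\le2^md^{n/2}$, where $\ell=\lceil n/2\rceil-1$. So (4.2) gives $\|\Lambda_V\|\le3\Gamma$.

*The discarded part.* By telescoping and the symmetry of $\mathcal A$, the form $f(\mathbf w)-f(\Pi\mathbf w)$ is the sum of the forms of $d$ tensors
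$$(\Pi^\perp\otimes O_2\otimes\cdots\otimes O_d)\mathcal A,\qquad O_i\in\{\Pi,I\}.$$
With $O=\mathbf x\mathbf x^\top$, telescope again:
$$O_2\otimes\cdots\otimes O_d=O^{\otimes(d-1)}+\sum_{i=2}^dO^{\otimes(i-2)}\otimes(O_i-O)\otimes O_{i+1}\otimes\cdots\otimes O_d .$$
The first term contributes zero, because the maximizer satisfies $\mathcal A_{(1)}\mathbf x^{\otimes(d-1)}=\sigma\mathbf x\in V$.

In each remaining term, all factors are orthogonal projections, and $O_i-O$ annihilates $\mathbf x$. Moving this factor to the last mode does not change the form. By (4.2), we obtain $d(d-1)$ tensors that satisfy the hypotheses of Lemma 4.1.

*Conclusion.* Add their matrices to $\Lambda_V$. The sum $\Lambda'$ represents $f$ and satisfies
$$\Lambda'\preceq\sigma I-(\beta-d^2\theta)J=\sigma I-\tfrac34\beta J,\qquad\|\Lambda'\|\le3\Gamma+d^2(1+1/\theta)\le3\Gamma+8d^4/\beta .$$
Apply (2.6) to $\Lambda'$ with gap $3\beta/4$. Since $3\beta/4-\tau\ge\beta/4$ and $\tau\le d^4/\beta$, the stated bound follows. ∎

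## 5 Concluding Remarks

For even orders, the convergence theorem of [20] has a quantitative form that does not depend on the dimension. From the default initial point, however, it cannot be improved to $O(\beta^{-c})$ steps with $c$ independent of the order, and tuning a constant penalty does not help. The obstruction is the Frobenius norm of the dual certificate, which can be far larger than that of the input.

We leave four questions open.

1) For fixed $d$, the exponent of $1/\beta$ lies between $d$ and $2d+2$. What is its value?

2) Does the rate $2^d$ persist for $n\le5$?

3) For odd orders, the certificates of [20] are bounded in spectral norm, and our examples do not apply. What is the worst case there?

4) The factor $2^d$ comes from the ratio (1.2) between the Frobenius norm and the $L^2$ norm. Can a different inner product, a random initial point, or a varying penalty avoid the lower bounds while keeping one eigenvector per step?
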